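# On Nondegenerate Multipliers for Higher Index State Constraints: Sharp Integrability at the Initial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximum Principle (MP) holds trivially when a fixed initial state lies on the boundary of a state constraint. We study this phenomenon for problems with a free final state and one inequality constraint of index $k$, meaning that the control first appears in derivative $k+1$ of the constraint. Lopes and Fontes [LF08] stated a nondegenerate MP under a constraint qualification and an assumption that excludes chattering at the initial time. We show that their statement fails for every $k\ge1$, because the measure multiplier $\mu$ may be forced to have infinite mass near $t=0$.

For Lipschitz dynamics, under a weaker qualification and with chattering allowed, we prove a nondegenerate MP with $\int t^k\,d\mu<\infty$. For $k\ge1$ this weight is optimal. For smooth problems with a scalar control that ranges over a compact interval and enters derivative $k+1$ with nonzero slope, no further qualification is needed, and for $k\geq1$ the optimal exponent is $k-1$. A finite nondegenerate multiplier exists throughout this last class if and only if $k\le1$.

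**Keywords:** optimal control; maximum principle; degeneracy; higher order state constraints; chattering.

## 1 Introduction

We are concerned with the problem

$$
\begin{array}{llll}
(P)&\text{Minimize}& g(x(1))\\
&\text{subject to}&\dot x(t)=f(t,x(t),u(t))&\text{a.e. }t\in[0,1],\\
&&x(0)=x_0,\\
&&u(t)\in\Omega(t)&\text{a.e. }t\in[0,1],\\
&&h(x(t))\le0&\forall t\in[0,1],
\end{array}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $h$ is scalar with $h(x_0)=0$. A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that obeys the first three constraints. It is *admissible* if it also obeys the last one.

Throughout, $(\bar x,\bar u)$ is a *strong local minimizer*: it is optimal among the admissible processes whose states are uniformly close to $\bar x$. A *contact time* is a zero of $h(\bar x(\cdot))$.

The standing hypotheses, for some $\delta'>0$, are those of [LF08].

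- **H1** For each $x$, $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B^m$ measurable.
- **H2** For a.e. $t$ and all $u\in\Omega(t)$, $f(t,\cdot,u)$ is $K_f$-Lipschitz on the ball of radius $\delta'$ about $\bar x(t)$.
- **H3** $g$ is locally Lipschitz.
- **H4** The graph of $\Omega$ is $\mathcal L\times\mathcal B^m$ measurable.
- **H5** $h$ is of class $C^1$.

The MP [Vin00, Theorem 9.3.1] provides an absolutely continuous $p$, a finite measure $\mu\ge0$ and a number $\lambda\ge0$, with $(\lambda,\mu)\ne(0,0)$, such that

$$-\dot p(t)\in\operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\quad\text{a.e.},\tag{1}$$

$$-q(1)\in\lambda\,\partial g(\bar x(1)),\tag{2}$$

$$\operatorname{supp}\mu\subset\{t:h(\bar x(t))=0\},\tag{3}$$

$$\bar u(t)\text{ maximizes }q(t)\cdot f(t,\bar x(t),\cdot)\text{ over }\Omega(t)\quad\text{a.e.}\tag{4}$$

Here $q(t)=p(t)+\int_{[0,t)}h_x(\bar x)\,d\mu$ for $t<1$, and the integral is taken over $[0,1]$ for $t=1$. We ask when one can also require

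$$\lambda+\mu((0,1])>0,\tag{5}$$

and how much mass $\mu$ must then be allowed to carry near $t=0$.

## 2 Preliminaries

The symbols $\partial$, $N_C$ and $\operatorname{co}$ stand for the limiting subdifferential, the limiting normal cone and the convex hull, as in [Vin00].

We also use the following case of [Vin00, Theorem 9.3.1]. Suppose the time interval is $[\alpha,1]$, the initial condition is $x(\alpha)\in C$ with $C$ closed, and the constraint is $h(t,x)\le0$ with $h$ and $h_x$ continuous. Then the MP above holds on $[\alpha,1]$, together with $p(\alpha)\in N_C(\bar x(\alpha))$.

**Definition 2.1** A *multiplier* consists of a number $\lambda\ge0$, a Borel measure $\mu\ge0$ on $(0,1]$ and a function $q$, with $\mu$ finite and $q$ bounded on each $[\alpha,1]$, $\alpha>0$. They must satisfy (3), (4) and

$$q(t)=-\lambda\zeta-\int_{[t,1]}h_x(\bar x(s))\,\mu(ds)+\int_t^1r(s)\,ds,\qquad0<t<1,\tag{6}$$

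for some $\zeta\in\partial g(\bar x(1))$ and some measurable $r$ with $r(s)\in\operatorname{co}\partial_x\big(q(s)\cdot f(s,\bar x(s),\bar u(s))\big)$ a.e.

The multiplier is *nondegenerate* if (5) holds. The multiplier, or its measure, is of *class $e$*, where $e\ge0$, if $\int_{(0,1]}t^e\,d\mu<\infty$.

Equation (6) is the integrated form of (1) and (2), so a multiplier satisfies the usual conditions on every $[\alpha,1]$. If $\mu$ is finite, Gronwall's inequality bounds $q$, and $p(t)=q(t)-\int_{(0,t)}h_x(\bar x)\,d\mu$ extends absolutely continuously to $[0,1]$. Thus *the classical conditions (1)–(5) can be satisfied if and only if a nondegenerate multiplier of class $0$ exists.*

## 3 Degeneracy at the Initial Time

Take $\lambda=0$, $p\equiv-h_x(x_0)$, and let $\mu$ be the unit mass at $0$. Then $q=0$ on $(0,1]$, and (1)–(4) hold for every admissible process. Condition (5) rules out this choice.

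The validity of (5), or of similar conditions, has been established under constraint qualifications that involve $h_x(x_0)\cdot f$. Some compare an inward velocity with the optimal one [FV94, FFV99]. Others only ask for an inward velocity [AA97, RV00]. Later refinements include a qualification of integral type [LFP13] and the results of [FF15, FM21]. Conditions of this kind fail when all velocities at $x_0$ are tangent to the boundary, as happens for a mass starting at rest against an obstacle.

For such higher index constraints, Fontes [Fon05] considered linear systems, and Lopes and Fontes [LF08] considered (P). Karamzin and Pereira [KP23] developed a MP adapted to higher order constraints. In the form of it presented in [KZCA26], the data are smooth, the measures are finite, and degeneracy is prevented by assuming that the constraints are inactive at the endpoints.

Higher index brings a second difficulty, known since Robbins [Rob80]: isolated contact times of a minimizer can accumulate. In [LF08] this behaviour is excluded at $t=0$ by assumption.

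## 4 Problems with a Higher Index State Constraint

### 4.1 Index, earlier qualifications and a counterexample

We describe the index by the following hypothesis.

- **H6** There are $C^1$ functions $h^{(0)}=h,h^{(1)},\dots,h^{(k)}$ on a neighbourhood $V$ of $x_0$ such that, for a.e. small $t$, all $x\in V$ and all $u\in\Omega(t)$,
$$h^{(j)}_x(x)\cdot f(t,x,u)=h^{(j+1)}(x),\qquad0\le j<k.$$

Thus $k=0$ corresponds to a first order constraint. This is the convention used in the qualifications and proofs of [LF08], although Definition 4.1 there is shifted by one. Put $\xi=h^{(k)}_x(x_0)$.

The two qualifications of [LF08] require constants $K_u,\delta>0$ and a control $\tilde u$ such that, for a.e. small $t$, the vectors $f(t,x_0,\tilde u(t))$ and $f(t,x_0,\bar u(t))$ have norm at most $K_u$ and, respectively,

- $\mathrm{CQ}^{*}$: $\quad\xi\cdot[f(t,x_0,\tilde u(t))-f(t,x_0,\bar u(t))]<-\delta$;
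- $\mathrm{CQ}^{**}$: $\quad\xi\cdot f(t,x_0,\tilde u(t))<-\delta$.

That paper also imposes the following.

**Assumption 1** For some $\tau>0$, either $h(\bar x)<0$ on $(0,\tau]$ (**Case 1**), or $h(\bar x)=0$ on $[0,\tau]$ (**Case 2**).

Theorems 4.2 and 4.3 of [LF08] assert that Assumption 1, together with either qualification, yields (1)–(5). To test this, consider the model problems

$$
\begin{array}{lll}
(M)&\text{Minimize}&\int_0^1L(t,u(t))\,dt\\
&\text{subject to}&y^{(k+1)}=u_1,\quad y(0)=\dots=y^{(k)}(0)=0,\quad u(t)\in\Omega,\quad y(t)\le0.
\end{array}
$$

Here $k\ge1$, $\Omega$ is compact, and $L$ is bounded and Borel on $[0,1]\times\Omega$. With state $(y,\dots,y^{(k)},z)$, where $\dot z=L(t,u)$, this is a problem (P) satisfying H1–H6. Solving (6) turns (4) into

$$\bar u(t)\text{ minimizes }\lambda L(t,u)+\psi_\mu(t)u_1\text{ over }\Omega,\qquad\psi_\mu(t):=\int_{[t,1]}\frac{(s-t)^k}{k!}\,\mu(ds).\tag{7}$$

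We record three facts.

First, $\psi_\mu$ determines $\mu$, because $(-1)^k\psi_\mu^{(k)}(t)=\mu([t,1])$ a.e.

Second, if $\mu$ is of class $k$ and $y\in W^{k+1,\infty}$ has zero initial data, Fubini's theorem gives

$$\int y\,d\mu=\int_0^1\psi_\mu\,y^{(k+1)}\,dt.\tag{8}$$

Suppose an admissible $\bar u$ has a multiplier of class $k$ with $\lambda=1$. Then every admissible $u$ satisfies

$$\int L(t,u)\ge\int\big(L(t,u)+\psi_\mu u_1\big)\ge\int\big(L(t,\bar u)+\psi_\mu\bar u_1\big)=\int L(t,\bar u).$$

Hence $\bar u$ is a global minimizer. The case of equality shows that all global minimizers share this multiplier.

Third, let $\pi_c(t)=\kappa t^\gamma$ with $0<\gamma<2$ and $\kappa(\gamma-1)>0$. Then $(-1)^j\pi_c^{(j)}>0$ for all $j\ge2$. If $T$ is the Taylor polynomial of $\pi_c$ of degree $k$ at $t=1$, then

$$\pi_c=T+\psi_\rho,\qquad\rho(t):=(-1)^{k+1}\pi_c^{(k+1)}(t)=Ct^{\gamma-k-1},\quad C>0.\tag{9}$$

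We identify $\rho$ with the measure $\rho\,dt$, which is of class $k$.

**Example 4.1** Let $k\ge1$ and $\pi_c=-2t^{2/3}$. In (M) take

$$\Omega=[-1,1]^2,\qquad L(t,u)=(u_1+u_2^2)^2-4tu_2+T(t)u_1.$$

With $\sigma=t^{1/3}$,

$$L+\psi_\rho u_1=(u_1+u_2^2-\sigma^2)^2+2\sigma^2(u_2-\sigma)^2-3\sigma^4.$$

So $\bar u=(0,t^{1/3})$, with $\bar y=0$, is a global minimizer. Assumption 1 holds, and so do $\mathrm{CQ}^*$ and $\mathrm{CQ}^{**}$, with $\tilde u=(-1,0)$.

For any multiplier, differentiating (7) in $u_1$ gives $\psi_\mu=\lambda\psi_\rho$. Therefore $\mu=\lambda Ct^{-k-1/3}dt$. If $\mu$ is finite, then $\lambda=0$ and $\mu((0,1])=0$.

The two theorems of [LF08] thus fail for every $k\ge1$, even with polynomial data. The gap lies in the last step of their proof. A strict inequality is needed there for all convex combinations of $h_x(x_0)$ and $\xi$, but $h_x(x_0)$ annihilates every difference of velocities.

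### 4.2 Main Results

Write $\Delta f(t,u)=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))$. We use the following qualification.

**CQ** If positive contact times accumulate at $0$, then there is $\delta>0$ such that, in every interval $(0,\epsilon)$, the times $t$ at which

$$\xi\cdot\Delta f(t,u)<-\delta\,|\Delta f(t,u)|\quad\text{for some }u\in\Omega(t)\tag{10}$$

form a set of positive measure.

Only the direction of $\Delta f$ matters in (10), and the set of times may have density zero at the origin.

**Theorem 4.2** *Assume H1–H6 and CQ. Then there is a nondegenerate multiplier with*

$$\int_{(0,1]}t^k\,\mu(dt)<\infty.$$

*Moreover, under H1–H6, each of $\mathrm{CQ}^*$ and $\mathrm{CQ}^{**}$ implies CQ.*

Assumption 1 is not required. For a scalar control the conclusion improves, under the following hypothesis.

- **S** $m=1$ and $\Omega(t)\equiv[u_-,u_+]$ with $u_-<u_+$. The functions $f$ and $h$ are $C^\infty$, and $\xi\cdot f_u(0,x_0,u)\ne0$ for all $u\in[u_-,u_+]$.

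**Theorem 4.3** *Assume H1–H6 and S. Then a nondegenerate multiplier exists*

*(a) of class $\max\{k-1,0\}$;*

*(b) of class $\max\{k-2,0\}$, if $f$ is affine in $u$;*

*(c) of class $0$, if Assumption 1 holds.*

The exponents in Theorems 4.2 and 4.3(a) cannot be lowered.

**Theorem 4.4**

*(a) Let $k\ge1$, and let $\nu\ge0$ be any Borel measure on $(0,1]$ with $\int t^k\,d\nu<\infty$. There is a problem with linear time-invariant dynamics, linear $g$ and $h$, and a fixed compact convex $\Omega\subset\mathbb R^3$, with the following property. It has a global minimizer at which H1–H6, $\mathrm{CQ}^*$, $\mathrm{CQ}^{**}$ and Assumption 1 hold, and every multiplier of this minimizer satisfies $\mu=\lambda\nu$.*

*(b) Let $k\ge2$ and $0\le e<k-1$. There is a problem with polynomial data, and a global minimizer at which H1–H6, S and $\mathrm{CQ}^{**}$ hold, that has no nondegenerate multiplier of class $e$.*

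**Remark 4.5** For $k\ge1$, no weight $W\geq0$ with $\limsup_{t\downarrow0}W(t)/t^k=\infty$ can replace $t^k$ in Theorem 4.2. Indeed, choose $t_i\downarrow0$ with $W(t_i)\ge2^it_i^k$, and apply Theorem 4.4(a) to the measure with mass $2^{-i}t_i^{-k}$ at each $t_i$.

**Remark 4.6** Together with Example 4.1, the theorems determine when the classical conditions (1)–(5) are guaranteed.

| Hypotheses besides H1–H6 | (1)–(5) are guaranteed |
|---|---|
| $\mathrm{CQ}^*$ or $\mathrm{CQ}^{**}$, with or without Assumption 1 | if and only if $k=0$ |
| S | if and only if $k\le1$ |
| S and Assumption 1 | for every $k$ |

Under S with $f$ affine in $u$, they are guaranteed for $k\le2$. We do not claim that Theorem 4.3(b) is sharp.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 4.2

Modifying the problem on $[0,\alpha]$ and letting $\alpha\downarrow0$ is a device of [FV94, FFV99]. Bounding multipliers by means of neighbouring admissible trajectories is an idea of [RV99]. Here we combine them with a correction estimate that has weight $t^k$ and a constant independent of $\alpha$.

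**Step 1: Comparison of the qualifications.**

The vector $\Delta f(t,\tilde u(t))$ differs from $f(t,x_0,\tilde u(t))-f(t,x_0,\bar u(t))$ by at most $2K_f|\bar x(t)-x_0|$. So at a.e. small time at which the inequality of $\mathrm{CQ}^*$ holds,

$$\xi\cdot\Delta f(t,\tilde u(t))<-\delta/2,\qquad|\Delta f(t,\tilde u(t))|\le2K_u+1.$$

This gives (10) with a different constant. Hence $\mathrm{CQ}^*$ implies CQ.

Now assume $\mathrm{CQ}^{**}$, and suppose that positive contact times accumulate at $0$. By H6 and Rolle's theorem, the zeros of the absolutely continuous function $h^{(k)}(\bar x(\cdot))$ also accumulate at $0$. Its derivative $h_x^{(k)}(\bar x)\cdot f(t,\bar x,\bar u)$ is therefore nonnegative on a set of positive measure in every $(0,\epsilon)$.

At a.e. small time in this set, H2, the bound $K_u$ and the continuity of $h_x^{(k)}$ give $\xi\cdot f(t,x_0,\bar u(t))\ge-\delta/2$. The inequality of $\mathrm{CQ}^*$ then holds at these times with $\delta/2$, and CQ follows.

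**Step 2: A correction estimate.**

In Steps 2 and 3 we suppose that positive contact times accumulate at $0$.

**Lemma 5.1** *There are $\tau\in(0,1)$ and $K>0$ such that each $\alpha\in(0,\tau)$ admits $\eta>0$ with the following property. Let $(x,u)$ be a process with $u=\bar u$ on $[0,\alpha]$ and $\|x-\bar x\|_\infty\le\eta$, and let $0\le\varepsilon\le\eta$. Then some process $(x',u')$ satisfies $\|x'-x\|_\infty\le K\varepsilon$ and*

$$h(x'(t))\le h(x(t))\ \text{ on }[0,\alpha],\qquad h(x'(t))\le h(x(t))-\varepsilon t^k\ \text{ on }[\alpha,\tau].$$

*Proof.* Put $\Lambda=\exp(K_f)$ and $c=2^{k+1}k!/\delta$. Choose an open ball $V'\subset V$ about $x_0$ on which $|h^{(k)}_x-\xi|\le\delta/(4\Lambda)$. Choose $\tau$ so that H6 applies on $[0,\tau]$, $\bar x([0,\tau])\subset V'$, and $\tau K_f\Lambda|\xi|\le\delta/4$.

Fix $\alpha$. By CQ and measurable selection, there are a set $E_0\subset(0,\alpha/2)$ of positive measure and a control $\tilde u$ such that $d(t)=\Delta f(t,\tilde u(t))$ is bounded on $E_0$ and satisfies $\xi\cdot d<-\delta|d|$ there. In particular $d\ne0$ on $E_0$. If $\eta$ is small, we can choose $E\subset E_0$ with $\int_E|d|=c\varepsilon$.

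Let $u'=\tilde u$ on $E$ and $u'=u$ elsewhere, and put $I(t)=\int_{E\cap[0,t]}|d|$. Since $x=\bar x$ on $[0,\alpha]$, the difference $z=x'-x$ obeys

$$z(t)=\int_{E\cap[0,t]}d(s)\,ds+\int_0^t\big[f(s,x',u')-f(s,x,u')\big]\,ds.$$

Gronwall's inequality gives $|z(t)|\le\Lambda I(t)$. For small $\eta$, it follows that $x'$ exists on $[0,1]$ within the tube of H2, and that $x$ and $x'$ stay in $V'$ on $[0,\tau]$. We take $K=c\Lambda$.

For $t\le\tau$, the choice of $\tau$ gives $\xi\cdot z(t)\le-\frac34\delta I(t)$. The choice of $V'$ then gives

$$h^{(k)}(x'(t))-h^{(k)}(x(t))\le-\tfrac\delta2I(t).$$

For $k=0$ this proves the lemma. For $k\ge1$, integrate $k$ times using H6:

$$h(x'(t))-h(x(t))\le-\frac\delta2\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}I(s)\,ds\le0.$$

If $t\ge\alpha$, then $I=c\varepsilon$ on $[t/2,t]$. The middle term is then at most $-\frac\delta2c\varepsilon(t/2)^k/k!=-\varepsilon t^k$. ■

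**Step 3: Auxiliary problems.**

Let $M$ be $K$ times a common Lipschitz constant of $g$ and $h$ on a ball containing the unit neighbourhood of $\bar x([0,1])$. Choose a continuous function $w$ with

$$-M\le w(t)\le t^k\ \text{ on }[0,1],\qquad w(t)=t^k\ \text{ on }[0,\tau/2],\qquad w=-M\ \text{ on }[\tau,1].$$

For $0<\alpha<\tau/2$, consider on $[\alpha,1]$ the problem

$$
\begin{array}{lll}
(P_\alpha)&\text{Minimize}&g(x(1))+M\varepsilon(1)\\
&\text{subject to}&\dot x=f(t,x,u),\quad\dot\varepsilon=0,\quad u(t)\in\Omega(t),\\
&&x(\alpha)=\bar x(\alpha),\quad\varepsilon(\alpha)\ge0,\\
&&h(x(t))-w(t)\varepsilon(t)\le0.
\end{array}
$$

The process $(\bar x,0,\bar u)$ is a strong local minimizer. To see this, extend a nearby admissible $(x,\varepsilon,u)$ by $(\bar x,\bar u)$ on $[0,\alpha]$, and apply Lemma 5.1. The new process satisfies $h(x')\le0$ on $[0,\tau]$ because $w\le t^k$. On $[\tau,1]$ we have $h(x')\le h(x)+M\varepsilon\le0$. Therefore

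$$g(\bar x(1))\le g(x'(1))\le g(x(1))+M\varepsilon.$$

The MP for $(P_\alpha)$ gives $(\lambda_\alpha,\mu_\alpha)\ne(0,0)$ and $q_\alpha,\zeta_\alpha,r_\alpha$ that satisfy (3), (4) and (6) on $[\alpha,1]$. The adjoint component $p_\varepsilon$ is constant. Transversality gives $p_\varepsilon\le0$ and $p_\varepsilon-\int w\,d\mu_\alpha=-\lambda_\alpha M$. Thus $\int w\,d\mu_\alpha\le\lambda_\alpha M$, and so

$$\int_{[\alpha,\tau/2)}t^k\,d\mu_\alpha\le M\big(\lambda_\alpha+\mu_\alpha([\tau/2,1])\big).\tag{11}$$

**Step 4: Passage to the limit.**

If positive contact times do not accumulate at $0$, we are in Case 1. We then apply the MP to (P) restricted to $[\alpha,1]$, with initial state $\bar x(\alpha)$. Its measure vanishes on $[\alpha,\tau]$, so (11) holds in this situation too.

By (11) and nontriviality, we may normalize so that

$$\lambda_\alpha+\mu_\alpha([\tau/2,1])=1.$$

The measures $t^k\mu_\alpha$ then have bounded mass. Since $|r_\alpha|\le K_f|q_\alpha|$, Gronwall's inequality bounds $q_\alpha$ and $r_\alpha$ uniformly on each $[\sigma,1]$, $\sigma>0$. Along a sequence $\alpha\downarrow0$ we therefore have:

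- $\lambda_\alpha\to\lambda$ and $\zeta_\alpha\to\zeta\in\partial g(\bar x(1))$;
- $t^k\mu_\alpha\to\nu$ in the weak-star sense on $[0,1]$;
- $r_\alpha\to r$ weakly in each $L^2(\sigma,1)$.

Define $\mu=t^{-k}\nu$ on $(0,1]$. It is of class $k$ and satisfies (3).

If $t>0$ is not an atom of $\nu$, then $\int_{[t,1]}\varphi\,d\mu_\alpha\to\int_{[t,1]}\varphi\,d\mu$ for every continuous $\varphi$. Taking such a $t<\tau/2$ gives $\lambda+\mu([t,1])\ge1$, which proves (5). It also follows that $q_\alpha\to q$ a.e., where $q$ is defined by (6). Hence (4) passes to the limit.

Finally, the sum rule for subdifferentials gives

$$\operatorname{dist}\Big(r_\alpha(t),\ \operatorname{co}\partial_x\big(q(t)\cdot f(t,\bar x(t),\bar u(t))\big)\Big)\le K_f|q_\alpha(t)-q(t)|.$$

The sets on the left are closed and convex, so Mazur's lemma yields the required inclusion for $r$. ■

### 5.2 Proof of Theorem 4.3

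Replacing $u$ by $-u$ if necessary, assume that $\xi\cdot f_u(0,x_0,\cdot)>0$ on $\Omega=[u_-,u_+]$. For small $t$ put

$$y(t)=h(\bar x(t)),\qquad\xi_j(t)=h_x^{(j)}(\bar x(t)),\qquad G(t,u)=\xi_k(t)\cdot f(t,\bar x(t),u).$$

Then $y^{(k+1)}=G(t,\bar u(t))$ a.e. Also, $G_u$ is bounded below by a positive constant for small $t$ and $u$ near $\Omega$.

Let $A(t)=f_x(t,\bar x(t),\bar u(t))$, with transition matrix $\Phi$. Equation (6) is equivalent to

$$q(t)\cdot b=-\lambda\zeta\cdot\Phi(1,t)b-\int_{[t,1]}h_x(\bar x(s))\cdot\Phi(s,t)b\;\mu(ds)\qquad(b\in\mathbb R^n).\tag{12}$$

**Step 1: The effect of an infinite moment.**

For $0\le j\le k$, say that a vector $b$ has *level $j$* at $t$, with constants $c,C>0$, if

$$|b|\le C,\qquad\xi_i(t)\cdot b=0\ \ (i<j),\qquad\xi_j(t)\cdot b\ge c.$$

Differentiating H6 in $u$ shows that $f_u(t,\bar x(t),u)$ has level $k$, with constants that are uniform for small $t$ and $u\in\Omega$.

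**Lemma 5.2**

*(i) Given $c$ and $C$, there is $\sigma>0$ such that every $b$ of level $j$ at $t$ satisfies*

$$\xi_0(s)\cdot\Phi(s,t)b\ge\frac c2\,\frac{(s-t)^j}{j!}\qquad(0\le t\le s\le\sigma).$$

*(ii) If a multiplier has $\int t^j\,d\mu=\infty$, then $q(t)\cdot b\to-\infty$ as $t\downarrow0$, uniformly over the vectors $b$ of level $j$ at $t$ with given constants.*

*(iii) Let $b(\cdot)$ be Lipschitz and of level $j\ge1$ on an interval of small positive times. Then $Db:=Ab-\dot b$ has level $j-1$ a.e., with constants depending only on those of $b$ and on its Lipschitz constant. Moreover, $q\cdot b$ is locally Lipschitz, with derivative $-q\cdot Db$.*

*Proof.* Differentiating H6 in $x$ gives $\dot\xi_i+A^T\xi_i=\xi_{i+1}$ for $i<k$. So the $i$-th derivative in $s$ of $\xi_0(s)\cdot\Phi(s,t)b$ is $\xi_i(s)\cdot\Phi(s,t)b$. For $i<j$ it vanishes at $s=t$. For $i=j$ it is at least $c/2$, provided $\sigma$ is small. This proves (i).

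By (12) and (i),

$$-q(t)\cdot b\ge\frac{c}{2\,j!}\int_{[t,\sigma]}(s-t)^j\,\mu(ds)-C',$$

with $C'$ independent of $t$ and $b$. Monotone convergence gives (ii).

For (iii), differentiate $\xi_i\cdot b=0$ to obtain $\xi_i\cdot Db=\xi_{i+1}\cdot b$ for $i<j$. The last assertion follows from $dq=-A^Tq\,dt+\xi_0\,d\mu$ and $\xi_0\cdot b=0$. ■

**Step 2: Minimizers with a simple initial arc.**

Call the minimizer *simple* if Assumption 1 holds, or $\bar u=u_-$ a.e. near $0$, or $\bar u=u_+$ a.e. near $0$. We show that a simple minimizer has a nondegenerate multiplier of class $0$. This proves (c).

*Case 1 holds.* Theorem 4.2 applies, and $\mu$ vanishes near $0$ by (3).

*Case 1 fails and $\bar u=u_-$ near $0$.* Take $\lambda=0$, let $\mu$ be the unit mass at a small contact time $s>0$, and define $q$ by (12). Then $q=0$ after $s$. Before $s$, Lemma 5.2(i) gives $q\cdot f_u\le0$ on $\Omega$. So (4) holds.

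In all remaining situations, $\bar u>u_-$ on a set of positive measure in every $(0,\epsilon)$. For small $t$,

$$\xi\cdot\Delta f(t,u_-)\le-c(\bar u(t)-u_-),\qquad|\Delta f(t,u_-)|\le C(\bar u(t)-u_-).$$

Hence CQ holds, and we fix a multiplier given by Theorem 4.2.

*$\bar u=u_+$ near $0$.* Choose a small $\sigma>0$ with $\lambda+\mu([\sigma,1])>0$. Restrict $\mu$ to $[\sigma,1]$ and redefine $q$ by (12). Nothing changes on $[\sigma,1]$. On $(0,\sigma)$, Lemma 5.2(i) shows that the change does not decrease $q\cdot f_u(t,\bar x(t),u)$ for any $u\in\Omega$. So $u_+$ remains a maximizer there.

*Case 2 holds, and $\bar u$ is not identically $u_-$ or $u_+$ near $0$.* Here $G(t,\bar u(t))=0$ a.e. near $0$. Since $G_u>0$, the implicit function theorem expresses $\bar u(t)$ as a smooth function of $(t,\bar x(t))$. So $\bar x$ and, after modification on a null set, $\bar u$ are smooth on some $[0,\sigma]$.

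By continuity, there are open intervals arbitrarily near $0$ on which $u_-<\bar u<u_+$. On them, (4) gives $q\cdot b=0$ for $b=f_u(t,\bar x,\bar u)$. We differentiate this identity $k$ times, as in the classical analysis of boundary arcs (see [BH09]). By Lemma 5.2(iii), $q\cdot D^kb=0$ a.e. on these intervals, and $D^kb$ has level $0$ with uniform constants. By Lemma 5.2(ii), $\mu$ is finite.

**Step 3: Proof of (a).**

Suppose the minimizer is not simple. As in Step 2, CQ holds, and Theorem 4.2 provides a nondegenerate multiplier of class $k$. This settles $k=0$. Let $k\ge1$, and suppose for a contradiction that $\int t^{k-1}d\mu=\infty$.

We use the monotonicity of maximizers under increasing differences (cf. [Top78]). Call $t$ *good* if $\bar u(t)\in\Omega$ and (4) holds at $t$.

*Claim.* Let $a(\cdot)$ be Lipschitz near $0$, and put $\vartheta=\bar u-a$. There is $\sigma>0$ such that $\vartheta(s)\le\vartheta(t)$ whenever $0<s<t<\sigma$ are good and both sets $a([s,t])+\vartheta(s)$ and $a([s,t])+\vartheta(t)$ lie in $\Omega$.

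To prove this, suppose $\vartheta(s)>\vartheta(t)$, and put

$$H(t',v)=q(t')\cdot f(t',\bar x(t'),a(t')+v),\qquad t'\in[s,t],\quad v\in[\vartheta(t),\vartheta(s)].$$

Then $H_v=q\cdot b_v$, where $b_v$ has level $k$ and is Lipschitz in $t'$, with constants independent of $s,t,v$. By Lemma 5.2(ii) and (iii), $\partial_{t'}H_v=-q\cdot Db_v\ge1$ a.e., provided $\sigma$ is small. Using (4) at $s$ and at $t$, we obtain

$$0\le\int_{\vartheta(t)}^{\vartheta(s)}H_v(s,v)\,dv<\int_{\vartheta(t)}^{\vartheta(s)}H_v(t,v)\,dv\le0.$$

This contradiction proves the claim.

With $a=0$, the claim shows that $\bar u$ is nondecreasing on the small good times. Let $u_0$ be its limit at $0$ along these times. Since the minimizer is not simple, $u_-<\bar u<u_+$ at all small good times. By monotonicity, on each compact interval of small positive times these values stay a positive distance from $u_\pm$.

If $G(0,u_0)\ne0$, then $y^{(k+1)}$ has a strict constant sign near $0$. Rolle's theorem then puts us in Case 1, which is excluded. So $G(0,u_0)=0$, and the implicit function theorem gives a Lipschitz $a$ with $a(0)=u_0$ and $G(t,a(t))=0$.

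For this $a$, the claim applies to all sufficiently close pairs of good times in any compact interval of small positive times. Good times are dense, so $\vartheta=\bar u-a$ is nondecreasing on the small good times. On some $(0,\sigma')$ it is therefore a.e. positive, a.e. negative, or a.e. zero. The same is true of $y^{(k+1)}=G(t,\bar u)$, which has the sign of $\vartheta$.

In the first two cases $y$ has finitely many zeros in $(0,\sigma')$. In the third it is a polynomial there. In every case Assumption 1 holds, a contradiction. This proves (a).

**Step 4: Proof of (b).**

By (a) and Step 2, we may assume that $k\ge2$ and that the minimizer is not simple. Take the multiplier of Step 3. Write $f=f_0+uf_1$ and $b(t)=f_1(t,\bar x(t))$. Then

$$Db=(f_0)_xf_1-(f_1)_xf_0-(f_1)_t$$

does not involve $\bar u$, so it is Lipschitz in $t$. Lemma 5.2(iii) gives $(q\cdot b)''=q\cdot D^2b$.

If $\int t^{k-2}d\mu=\infty$, then Lemma 5.2(ii) makes $q\cdot b$ strictly concave near $0$. It then has a strict constant sign on some $(0,\sigma)$. By (4), the minimizer is simple, a contradiction. ■

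### 5.3 Proof of Theorem 4.4(a)

The function $\psi=\psi_\nu$ extends continuously to $[0,1]$. Define

$$\omega(v)=\max_{s,t\in[0,1]}\big\{|v|\,|\psi(t)-\psi(s)|-(t-s)^2\big\}.$$

Then $\omega$ is continuous and nonnegative, and $\omega(0)=0$. A maximizing pair satisfies $(t-s)^2\le2|v|\,\|\psi\|_\infty$. So the uniform continuity of $\psi$ gives $\omega(v)=o(|v|)$ as $v\to0$.

In (M) take $L(t,u)=u_3-2tu_2$ and

$$\Omega=\operatorname{co}\big\{(v,\ s,\ s^2-v\psi(s)+\omega(v)):\ |v|\le1,\ 0\le s\le1\big\}.$$

At each generating point of $\Omega$,

$$L(t,u)+\psi(t)u_1=-t^2+(s-t)^2+v(\psi(t)-\psi(s))+\omega(v)\ge-t^2.$$

Equality holds at $\bar u(t)=(0,t,t^2)$. So $\bar u$, with $\bar y=0$, has the multiplier $\lambda=1$, $\mu=\nu$, and is a global minimizer. Assumption 1 holds. Any constant control with first component $-1$ verifies $\mathrm{CQ}^*$ and $\mathrm{CQ}^{**}$.

For an arbitrary multiplier, compare $\bar u(t)$ in (7) with the generating points that have $s=t$. For a.e. $t$ this gives

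$$v\big(\psi_\mu(t)-\lambda\psi(t)\big)+\lambda\omega(v)\ge0\qquad(|v|\le1).$$

Dividing by $|v|$ and letting $v\to0$ from both sides yields $\psi_\mu=\lambda\psi$. Hence $\mu=\lambda\nu$.

To make the dynamics time-invariant, replace the cost state by $\dot z_1=u_2$, $\dot z_2=z_1$, $\dot z_3=u_3$, with zero initial values, and take $g=z_3-2z_1+2z_2$. Neither the cost nor (7) changes. ■

### 5.4 Proof of Theorem 4.4(b)

We adjust a parameter in a convexified problem until its minimizer begins to chatter exactly at $t=0$.

**Step 1: The data.**

Take an even integer $N\ge6$ and put

$$\beta=\frac1{N-3},\qquad\gamma=1+2\beta\in(1,2).$$

Choose $N$ so large that $e\le k-\gamma$.

The function $F(v)=v^N-v^3$ has $F''<0$ exactly on an interval $(0,v_0)$. The set where $F$ exceeds its convex envelope contains this interval, and each component of the set meets it. So the set is a single interval $(v_-,v_+)$. The tangent to $F$ at $0$ is not a minorant of $F$, so $v_-<0<v_+$. On $(v_-,v_+)$ the envelope has slope $F'(v_-)=:-\kappa<0$.

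Let $\Omega=[-R,R]$ with $R>\max\{|v_-|,v_+\}$. Put

$$\ell(t,u)=u^N-tu^3=t^{N\beta}F(t^{-\beta}u),\qquad\pi_c(t)=\kappa t^\gamma.$$

Let $\hat\ell(t,\cdot)$ be the convex envelope of $\ell(t,\cdot)$ on $\mathbb R$, and take $T$ and $\rho$ from (9).

Both points $v_\pm t^\beta$ minimize $\ell+\pi_cu$ and $\hat\ell+\pi_cu$. The latter function is also minimized at $u=0$. Consequently, if $u$ minimizes $\ell+\pi u$ or $\hat\ell+\pi u$ over $\Omega$, then

$$\pi>\pi_c(t)\ \Rightarrow\ u\le v_-t^\beta,\qquad\pi<\pi_c(t)\ \Rightarrow\ u\ge v_+t^\beta.\tag{13}$$

For $\pi\ne\pi_c(t)$, the minimizer of $\hat\ell+\pi u$ is unique, and $\hat\ell=\ell$ at that point.

For $\theta\ge0$, let $(M_\theta)$ be (M) with the polynomial integrand $L=\ell+(\theta+T)u$. Let $(\hat M_\theta)$ be the same problem with $\hat\ell$ in place of $\ell$. Both satisfy $\mathrm{CQ}^{**}$ with $\tilde u=-R$, and $(M_\theta)$ satisfies S.

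In either problem, a nondegenerate multiplier of class $k$ has $\lambda>0$. Otherwise (3), (7) and (8) would give $0=\int\psi_\mu u=-R\int\psi_\mu<0$. We normalize $\lambda=1$ and write

$$\pi=\theta+T+\psi_\mu,\qquad\phi=\pi-\pi_c=\theta+\psi_\mu-\psi_\rho.$$

Since $k\ge2$, these functions have locally Lipschitz derivatives on $(0,1)$.

**Step 2: The convexified problems.**

By convexity and weak compactness, $(\hat M_\theta)$ has a minimizer $u$. By Theorem 4.2 it has a multiplier as above.

On an open interval where $y<0$, $\pi$ is a polynomial, so $\phi$ has isolated zeros there. Thus all but countably many zeros of $\phi$ are zeros of $y$. At a nonisolated zero of $y$, Rolle's theorem gives $y=\dots=y^{(k)}=0$. Hence $u=0$ a.e. on $\{y=0\}$, and so a.e. on $\{\phi=0\}$.

All minimizers share the multiplier, and (7) determines the control where $\phi\ne0$. The minimizer $(y_\theta,u_\theta)$ is therefore unique. By uniqueness and weak lower semicontinuity, $\theta\mapsto u_\theta$ is weakly continuous in $L^2$. Hence $\theta\mapsto y_\theta$ is continuous in $C^k[0,1]$.

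For bounded $\theta$, comparison with $-R$ in (7) gives $\psi_\mu(u_\theta+R)\le C$. Since $\int\psi_\mu u_\theta=0$, we get $\int\psi_\mu\le C/R$. The function $\psi_\mu$ is nonnegative and nonincreasing. So $\pi$ and $\phi$ are bounded on each $[\sigma,1]$, $\sigma>0$, uniformly for bounded $\theta$.

Define

$$\Theta=\{\theta\ge0:\ y_\theta=0\text{ on }[0,\sigma]\text{ for some }\sigma>0\}.$$

By (8) and (9), the cost in $(\hat M_\theta)$ equals

$$\int_0^1\big(\hat\ell(t,u)+\pi_cu\big)\,dt+\int_0^1\rho\,|y|\,dt+\theta\,y^{(k)}(1).\tag{14}$$

For $\theta=0$ this is minimized by $u=0$, so $0\in\Theta$. If $\theta\in\Theta$, then (13) forces $\pi=\pi_c$ near $0$, and hence $\theta+T(0)\le0$. So $\Theta$ is bounded.

Suppose $y_\theta$ has a nonisolated zero $t_1>0$. Replacing $u_\theta$ by $0$ on $[0,t_1]$ leaves $y_\theta$ unchanged after $t_1$. This strictly decreases (14), unless $y_\theta=0$ on $[0,t_1]$. Thus, for $\theta\notin\Theta$, the zeros of $y_\theta$ are countable, and $\phi\ne0$ a.e. Then $\hat\ell=\ell$ along $u_\theta$. Since $\hat\ell\le\ell$, we conclude that

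$$\theta\notin\Theta\ \Longrightarrow\ u_\theta\text{ is a global minimizer of }(M_\theta).\tag{15}$$

**Step 3: $\Theta$ is open in $[0,\infty)$.**

We use a local energy argument of the type employed for free boundary problems [ADS02]. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ near $1$. Applying (8) to $\chi y$, for both $\mu$ and $\rho$, gives

$$\int\phi\,(\chi y)^{(k+1)}=\int\chi\rho\,|y|.$$

By (13), $\phi u=-|\phi u|$. Leibniz's rule now yields

$$\int\chi\big(\rho|y|+|\phi u|\big)=\sum_{j=1}^{k+1}\binom{k+1}j\int\phi\,\chi^{(j)}y^{(k+1-j)}.\tag{16}$$

Put $\mathcal E(t)=\int_0^t(\rho|y|+|\phi u|)$.

Let $\theta_0\in\Theta$, with $y_{\theta_0}=0$ on $[0,3\sigma]$ and $0<3\sigma<1$. In (16), take $\chi=1$ on $[0,2\sigma]$ and $\chi=0$ on $[3\sigma,1]$. The continuity and the bounds from Step 2 give $\mathcal E(2\sigma)\to0$ as $\theta\to\theta_0$.

On $[\sigma,2\sigma]$ we have $\rho\ge c$ and, by (13), $|\phi u|\ge c|\phi|$, where $c>0$ is independent of $\theta$. Let $Q\ge1$. Suppose that $\eta=\mathcal E(t)^{1/(k+2)}>0$ and that $[t-Q\eta,t]\subset[\sigma,2\sigma]$.

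Let $J$ be a subinterval of $[t-Q\eta,t]$ of length $\eta$. Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give, for $0\le i\le k$,

$$\sup_J|y^{(i)}|\le C\Big(\eta^{-i-1}\int_J|y|+R\,\eta^{k+1-i}\Big)\le C'\eta^{k+1-i}.$$

Now take $\chi=1$ on $[0,t-Q\eta]$ and $\chi=0$ on $[t,1]$, with $|\chi^{(j)}|\le C(Q\eta)^{-j}$. By (16),

$$\mathcal E(t-Q\eta)\le\frac{C''}Q\int_{t-Q\eta}^t|\phi|\le\frac{C''}{cQ}\,\mathcal E(t).$$

The constants do not depend on $\theta$, $t$ or $Q$. Fix $Q$ so that $C''/(cQ)\le1/2$.

Set $t_0=2\sigma$ and $t_{i+1}=t_i-Q\,\mathcal E(t_i)^{1/(k+2)}$. Each step that stays in $[\sigma,2\sigma]$ at least halves $\mathcal E$. By induction, the total displacement is at most

$$\frac{Q\,\mathcal E(2\sigma)^{1/(k+2)}}{1-2^{-1/(k+2)}},$$

provided this number is less than $\sigma$. That is so for $\theta$ near $\theta_0$. For such $\theta$ we obtain $\mathcal E(\sigma)=0$, and hence $\theta\in\Theta$.

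It follows that $\theta^*=\sup\Theta$ is not in $\Theta$. By (15), $u^*=u_{\theta^*}$ is a global minimizer of $(M_{\theta^*})$. Write $y^*=y_{\theta^*}$.

**Step 4: The positive zeros of $y^*$ accumulate at $0$.**

Suppose instead that $y^*<0$ on $(0,\sigma]$, with $\sigma<1$. Take $\theta_i\in\Theta$ tending to $\theta^*$, with corresponding $y_i,u_i,\mu_i,\pi_i$. Let $t_i$ be the last zero of $y_i$ in $[0,\sigma]$. Then $t_i>0$ and $t_i\to0$.

Since $\pi_i=\pi_c$ near $0$, both $\pi_i$ and $\pi_i'$ tend to $0$ as $t\downarrow0$. Moreover, a.e.,

$$\pi_i''(t)=\sum_{j=2}^k(-1)^j\pi_c^{(j)}(1)\frac{(1-t)^{j-2}}{(j-2)!}+\int_{[t,1]}\frac{(s-t)^{k-2}}{(k-2)!}\,\mu_i(ds).$$

The right side is nonnegative and nonincreasing. So $\pi_i'$ is nonnegative and concave, which gives

$$0\le t\,\pi_i'(t)\le2\pi_i(t).\tag{17}$$

In particular, $\pi_i(t)/t^2$ is nonincreasing.

We claim that $\pi_i(t_i)/t_i\to0$. If not, there is $\epsilon>0$ such that, along a subsequence, $\pi_i(t)\ge\epsilon t^2/t_i$ on $(0,t_i]$. Then $\pi_i>\pi_c$ on $(s_i,t_i]$, where

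$$s_i=(\kappa t_i/\epsilon)^{1/(1-2\beta)}=o(t_i^{1+\beta}).$$

By (13), for large $i$,

$$k!\,y_i(t_i)\le R\,t_i^ks_i+v_-\int_{s_i}^{t_i}(t_i-t)^kt^\beta\,dt<0.$$

This contradicts $y_i(t_i)=0$, and the claim follows. With (17), it gives $\pi_i(t_i)\to0$ and $\pi_i'(t_i)\to0$.

On $[t_i,\sigma]$, $\pi_i$ is a polynomial of degree at most $k$. These polynomials are uniformly bounded on $[\sigma/2,\sigma]$. So a subsequence converges coefficientwise to a polynomial $\Pi$, and $\Pi(0)=\Pi'(0)=0$. Since $\gamma<2$, we have $\Pi<\pi_c$ on some $(0,\sigma')\subset(0,\sigma)$.

By (13), on each compact subinterval of $(0,\sigma')$ we have $u_i>0$ a.e. for large $i$. Weak convergence gives $u^*\ge0$ on $(0,\sigma')$. Then $y^*\ge0$ there, a contradiction.

**Step 5: Conclusion.**

Suppose that $u^*$ has a nondegenerate multiplier of class $e$ for $(M_{\theta^*})$. It is then of class $k-\gamma$ and of class $k$. Normalize it and define $\pi$ and $\phi$ as in Step 1. For a.e. $t$,

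$$t^{2-\gamma}\pi''(t)\le t^{2-\gamma}T''(t)+\int_{[t,1]}(t/s)^{2-\gamma}s^{k-\gamma}\,\mu(ds).$$

By dominated convergence, the right side tends to $0$ as $t\downarrow0$. On the other hand, $t^{2-\gamma}\pi_c''(t)=\kappa\gamma(\gamma-1)>0$.

So $\phi$ is strictly concave near $0$, and it has a strict constant sign on some $(0,\sigma)$. By (13), $u^*$ also has a strict constant sign there. Then $y^*$ has no zero in $(0,\sigma)$, contrary to Step 4. ■
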